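# A SHORT PROOF OF APPROXIMATION SCHEMES FOR TWO NON-LINEAR KNAPSACK PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen (2017) gave polynomial-time approximation schemes for two Knapsack problems with unbounded integer variables and nonnegative two-dimensional demands. One maximizes a linear profit under an upper bound on the magnitude of the total demand, and the other minimizes a linear cost under a lower bound. We derive both theorems from a single elementary lemma. Call $2^j$ copies of one item a bundle. In either problem, some solution within relative error $\epsilon$ of the optimum consists of at most $\lceil 6/\epsilon\rceil+3$ bundles, so exhaustive search is an approximation scheme. No linear, convex or non-convex relaxation has to be solved, and the proof uses nothing deeper than the linear dependence of four vectors in $\mathbb{R}^3$.

**Keywords.** Complex-demand Knapsack, integer quadratic programming, approximation scheme, Carathéodory's theorem.

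## 1. INTRODUCTION

### 1.1. Motivation and problem model

Alternating current power has an active and a reactive component, and the capacity of a system is measured by the Euclidean length of this pair. Allocating or generating such power therefore leads to Knapsack problems with a quadratic constraint. We consider the two problems studied in [10].

In both, there are $n$ items, and any number of copies of each may be taken. Item $k$ has a demand $d_k=(d_k^R,d_k^I)\in\mathbb{Z}_+^2$, and a rational threshold $C\ge 0$ is given. All numbers are written in binary. We denote the total demand of a vector $x$ by $Dx=\sum_{k=1}^n x_kd_k$ and the Euclidean norm by $\|\cdot\|$.

#### 1.1.1. Maximizing profit

If each copy of item $k$ is a load that earns a profit $u_k\in\mathbb{Z}_+$ when served, we obtain

$$\text{PACKING}\qquad \max\ u^Tx\quad\text{subject to}\quad \|Dx\|\le C,\quad x\in\mathbb{Z}_+^n .$$

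#### 1.1.2. Minimizing cost

If each copy of item $k$ is a generator of cost $c_k\in\mathbb{Z}_+$, we obtain

$$\text{COVERING}\qquad \min\ c^Tx\quad\text{subject to}\quad \|Dx\|\ge C,\quad x\in\mathbb{Z}_+^n .$$

### 1.2. Related work

PACKING with binary variables was studied by Woeginger [12] and by Yu and Chau [13]. Chau, Elbassioni and Khonji [3] gave a polynomial-time approximation scheme (PTAS) for it, using a PTAS for the multi-dimensional Knapsack problem as a subroutine. Elbassioni and Nguyen [5] treated more general quadratic constraints by an approach based on linear programming.

The integer problems above were settled by Nguyen [10]. Both of his schemes guess the most valuable items of an optimum and then solve a relaxation for the rest. For PACKING he solves a convex program, builds an auxiliary polytope from its solution, and rounds a vertex. For COVERING the relaxation is non-convex, and he solves it by a case analysis of the Karush–Kuhn–Tucker conditions. Elbassioni, Karapetyan and Nguyen [4] later gave a PTAS based on linear programming for the $r$-weighted version of integer COVERING.

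The ingredients of our proof have well-known sources. Treating valuable items separately and rounding a solution with few fractional entries goes back to Chandra, Hirschberg and Wong [2] and to Frieze and Clarke [6]. Our support reduction is the usual proof of Carathéodory's theorem (see [11]). Taking copies in powers of two is a standard Knapsack device (see [8, 9]), and Jansen and Kraft [7] glue copies of a small item into a large one in their scheme for the one-dimensional unbounded problem. Bringmann, Kulik and Węgrzycki [1] recently confined linear programming to the analysis in a scheme for binary vector Knapsack, whose algorithm uses dynamic programming instead.

### 1.3. Our contribution and technique

We give a new proof of the two main theorems of [10].

**Theorem 1.** *For every fixed $\epsilon>0$ there is a polynomial-time algorithm that, given an instance of PACKING with finite optimum $\mathrm{OPT}$, returns a feasible solution of profit at least $(1-\epsilon)\mathrm{OPT}$.*

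**Theorem 2.** *For every fixed $\epsilon>0$ there is a polynomial-time algorithm that, given a feasible instance of COVERING with optimum $\mathrm{OPT}$, returns a feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$.*

The relaxations in [10] are needed to find the multiplicities of the low-value items. Our observation is that these multiplicities can be guessed as well, provided that we round to whole bundles rather than to integers. Each bundle carries a fixed share of the optimum value, so only a constant number of them can occur. One exhaustive search then solves both problems, and its list of candidates depends only on $n$, $C$ and $\epsilon$. The convexity of the constraint plays no role.

The gain is in simplicity. The exponent of the running time is $O(1/\epsilon)$, as in [10], but with a larger constant.

### 1.4. Basic notions and conventions

We write $e_k$ for the $k$-th unit vector and compare vectors componentwise. The letter $w$ stands for $u$ in PACKING and for $c$ in COVERING. The proofs use two properties of the norm: $0\le p\le q$ implies $\|p\|\le\|q\|$, and a nonzero integer vector has norm at least $1$.

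We may assume that $w_k>0$ and $d_k\ne0$ for all $k$. In PACKING, items with $u_k=0$ can be deleted, and a remaining item with $d_k=0$ would make the optimum infinite. In COVERING, items with $d_k=0$ can be deleted, and $\lceil C\rceil$ copies of a remaining item with $c_k=0$ would be an optimal solution. We may also assume $\mathrm{OPT}>0$, since otherwise the zero vector is optimal, and the algorithm always tries it.

## 2. APPROXIMATION SCHEME FOR PACKING

A *bundle* is a vector $2^je_k$ with $j\in\mathbb{Z}_+$, and $2^j$ is its *size*. The following algorithm serves for both problems.

---

**Algorithm 1** Bundle search

**Require:** An instance of PACKING or COVERING, and an accuracy $\epsilon>0$

1. $\lambda\leftarrow\lceil 6/\epsilon\rceil+3$, and $h\leftarrow$ the least nonnegative integer with $2^h>C$
2. $\mathcal{X}\leftarrow$ the set of all sums of at most $\lambda$ bundles of size at most $2^h$, with repetitions and the empty sum allowed
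3. **return** a feasible member of $\mathcal{X}$ with the best objective value

---

There are at most $(n(h+1)+1)^\lambda$ candidates, and $h$ is at most linear in the input size. A candidate $z$ is tested by comparing the integer $\|Dz\|^2$ with $C^2$. Hence the running time is polynomial for fixed $\epsilon$. It remains to show that $\mathcal{X}$ contains a good solution.

**Lemma 1.** *Let $d_1,\dots,d_n\in\mathbb{R}_+^2$, let $w_1,\dots,w_n$ and $\tau$ be positive reals, and let $b_k$ be the least of the numbers $1,2,4,\dots$ with $b_kw_k\ge\tau$. For every $x\in\mathbb{Z}_+^n$ there are vectors $z^-$ and $z^+$, each a sum of at most $w^Tx/\tau+3$ bundles of the form $b_ke_k$, such that*

$$Dz^-\le Dx\le Dz^+,\qquad w^Tz^-\ge w^Tx-6\tau,\qquad w^Tz^+\le w^Tx+6\tau. \tag{1}$$

*Proof.* Call item $k$ *large* if $w_k\ge\tau$ and *small* otherwise. A large item has $b_k=1$. A small item has $b_k\ge2$, and so $b_kw_k<2\tau$ by the minimality of $b_k$.

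Consider the vectors $y\in\mathbb{R}_+^n$ with

$$Dy=Dx,\qquad w^Ty=w^Tx,\qquad y_k=x_k\ \text{ for all large }k. \tag{2}$$

One such vector is $x$. Choose one, $y$, with the fewest nonzero entries. Then $y$ uses at most three small items. Indeed, if it used four, their vectors $(d_k,w_k)\in\mathbb{R}^3$ would be linearly dependent, giving a vector $g\neq0$ supported on these four items with $Dg=0$ and $w^Tg=0$. Changing sign if necessary, we may assume that $g$ has a negative entry. For the largest $t$ with $y+tg\ge0$, the vector $y+tg$ would satisfy (2) and have fewer nonzero entries than $y$.

Now round $y$ down and up to whole bundles:

$$z_k^-=b_k\lfloor y_k/b_k\rfloor,\qquad z_k^+=b_k\lceil y_k/b_k\rceil .$$

The ratio $y_k/b_k$ is an integer for every large item and for every unused item. So rounding affects at most three items, all of them small, and changes $w_ky_k$ by less than $b_kw_k<2\tau$ for each. Together with (2) and $z^-\le y\le z^+$, this gives (1). Finally, since $b_kw_k\ge\tau$, the number of bundles in either vector is at most

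$$\sum_{k=1}^n\Big\lceil \frac{y_k}{b_k}\Big\rceil\ \le\ 3+\sum_{k=1}^n\frac{y_k}{b_k}\ \le\ 3+\sum_{k=1}^n\frac{w_ky_k}{\tau}\ =\ 3+\frac{w^Tx}{\tau}.\qquad\blacksquare$$

**Proof of Theorem 1.** Apply Lemma 1 to an optimal solution $x$, with $w=u$ and $\tau=\epsilon\,\mathrm{OPT}/6$. The vector $z^-$ is a sum of at most $\lambda$ bundles and has profit at least $(1-\epsilon)\mathrm{OPT}$. It is feasible because $\|Dz^-\|\le\|Dx\|\le C$. Each of its bundles $b_ke_k$ satisfies $b_k\le\|b_kd_k\|\le\|Dz^-\|<2^h$. Thus $z^-\in\mathcal{X}$, and Algorithm 1 returns a solution at least as good. $\blacksquare$

## 3. APPROXIMATION SCHEME FOR COVERING

For COVERING we use the vector that was rounded up.

**Proof of Theorem 2.** Apply Lemma 1 to an optimal solution $x$, with $w=c$ and $\tau=\epsilon\,\mathrm{OPT}/6$. The vector $z^+$ is a sum of at most $\lambda$ bundles and has cost at most $(1+\epsilon)\mathrm{OPT}$. It is feasible because $\|Dz^+\|\ge\|Dx\|\ge C$. If all its bundles have size at most $2^h$, then $z^+\in\mathcal{X}$. Otherwise $z_k^+>2^h$ for some $k$. The single bundle $2^he_k\in\mathcal{X}$ is then cheaper than $z^+$, and it is feasible because $\|2^hd_k\|\ge2^h>C$. In both cases Algorithm 1 returns a solution of cost at most $(1+\epsilon)\mathrm{OPT}$. $\blacksquare$

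Both theorems are now proved. The following two remarks are not needed for them.

**Remark 1 (running time).** The factor $(\log C)^{O(1/\epsilon)}$ in the number of candidates can be avoided, because Lemma 1 uses only $n$ different bundles once $\tau$ is fixed. In both problems $1\le\mathrm{OPT}\le M:=2^h\sum_kw_k$. For each integer $i$ with $1\le2^i\le M$, put $\tau=\epsilon2^i/6$ and try all sums of at most $12/\epsilon+3$ of the bundles $b_ke_k$. For the $i$ with $2^i\le\mathrm{OPT}<2^{i+1}$, we have $6\tau\le\epsilon\,\mathrm{OPT}$ and $\mathrm{OPT}/\tau\le12/\epsilon$, so the vectors $z^\pm$ are among those tried. This variant examines at most $(n+1)^{12/\epsilon+3}(1+\log_2M)$ candidates.

**Remark 2 (more squares).** Nguyen [10] asked about constraints with more than two squares (see also [4, 5]). For demands in $\mathbb{Z}_+^r$ with $r$ fixed, the proofs above hold with $3$ replaced by $r+1$ and $6$ by $2(r+1)$.

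For COVERING, Algorithm 1 works with the original $\lambda$ even when $r$ is part of the input and the demands lie in $\mathbb{Z}^r$. Let $x$ be optimal and nonzero, so that $C>0$. Put $v=Dx/\|Dx\|$ and $a_k=v^Td_k$, and let $x'$ be obtained from $x$ by discarding the items with $a_k\le0$. Then $a^Tx'\ge a^Tx\ge C$ and $c^Tx'\le\mathrm{OPT}$. Apply Lemma 1 to $x'$ on the remaining items, with demands $(a_k,0)$, $w=c$ and $\tau=\epsilon\,\mathrm{OPT}/6$. By the Cauchy–Schwarz inequality, $\|Dz^+\|\ge a^Tz^+\ge a^Tx'\ge C$. The rest of the proof of Theorem 2 is unchanged.

## 4. CONCLUSION

PACKING and COVERING both have near-optimal solutions made of $O(1/\epsilon)$ bundles, and this fact alone yields the two approximation schemes of [10]. The argument depends on an unlimited supply of every item, since reducing the support may greatly increase the multiplicity of a small item. It therefore does not apply as it stands to binary or bounded variables, and it would be interesting to find an equally short treatment of those cases.

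## REFERENCES

[1] K. Bringmann, A. Kulik, and K. Węgrzycki, "Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with $k$-SUM in 2D," arXiv:2608.27600, 2026.

[2] A. K. Chandra, D. S. Hirschberg, and C. K. Wong, "Approximate algorithms for some generalized knapsack problems," *Theoretical Computer Science*, vol. 3, no. 3, pp. 293–304, 1976.

[3] C. Chau, K. Elbassioni, and M. Khonji, "Truthful mechanisms for combinatorial allocation of electric power in alternating current electric systems for smart grid," *ACM Transactions on Economics and Computation*, vol. 5, no. 1, article 7, 2016.

[4] K. Elbassioni, A. Karapetyan, and T. T. Nguyen, "Approximation schemes for $r$-weighted minimization knapsack problems," *Annals of Operations Research*, 2019, doi:10.1007/s10479-018-3111-9.

[5] K. Elbassioni and T. T. Nguyen, "Approximation algorithms for binary packing problems with quadratic constraints of low cp-rank decompositions," *Discrete Applied Mathematics*, vol. 230, pp. 56–70, 2017.

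[6] A. M. Frieze and M. R. B. Clarke, "Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses," *European Journal of Operational Research*, vol. 15, no. 1, pp. 100–109, 1984.

[7] K. Jansen and S. E. J. Kraft, "A faster FPTAS for the unbounded knapsack problem," arXiv:1504.04650, 2015.

[8] H. Kellerer, U. Pferschy, and D. Pisinger, *Knapsack Problems*. Springer, 2004.

[9] E. L. Lawler, "Fast approximation algorithms for knapsack problems," *Mathematics of Operations Research*, vol. 4, no. 4, pp. 339–356, 1979.

[10] T. T. Nguyen, "Approximation schemes for two non-linear knapsack problems arising in alternating current electric systems," *Journal of Computer Science and Cybernetics*, vol. 33, no. 2, pp. 165–179, 2017.

[11] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[12] G. J. Woeginger, "When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?" *INFORMS Journal on Computing*, vol. 12, no. 1, pp. 57–74, 2000.

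[13] L. Yu and C. Chau, "Complex-demand knapsack problems and incentives in AC power systems," in *Proceedings of AAMAS 2013*, pp. 973–980.
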